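# How Many Planets Does the Backpropagation Neural Network Need?

Claude

*Autonomous unpublished manuscript*

## I Introduction

This paper asks how many processing elements are needed to carry out backpropagation exactly when each element has a private memory and emits one real number per pass. For an $n\times n$ weight matrix and smooth implementations, the answer depends sharply on the memory allowed. With exactly $n^2$ memory cells, at least $n^2/2$ elements are needed. With $(1+\epsilon)n^2$ cells, for any fixed $\epsilon>0$, a constant number of elements per unit is enough. That constant must tend to infinity as $\epsilon\to0$. We count only modifiable memory, and place no limit on the arithmetic within an element or on the fixed constants in its transfer function.

The question comes from Hecht-Nielsen's architecture [12]. Grossberg [11] and Crick [9] had objected that backpropagation is not local, since each weight is needed by one unit on the forward pass and by another on the backward pass. Hecht-Nielsen answered by giving every weight its own element, a *planet*, which reports to summing elements called *suns*. Each weight is then stored once, but the number of elements is quadratic.

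The other classical answer is a separate feedback network holding a second copy of the weights, as in Zipser and Rumelhart [18] and Kolen and Pollack [14]. This uses linearly many elements and doubles the memory. Later work made the feedback weights random [15] or learned [2], at the price of exactness.

These two designs suggest that one must pay either in elements or in a duplicate memory. To our knowledge the tradeoff has not been examined. We show that, asymptotically, almost all of both costs can be avoided at once.

## II Junction Architectures

The locality problem concerns only the linear map between two adjacent rows of units. We therefore isolate that part of the network. Fix a learning rate $\alpha$.

> **Definition:** An $m\times n$ *junction* consists of $P$ processing elements, element $p$ having $d_p\ge0$ real memory cells, together with a *loading map* $W\mapsto \mathbf s(W)$ from $\mathbf R^{m\times n}$ to $\mathbf R^M$, where $M=\sum_p d_p$. Starting from the memory state $\mathbf s(W)$, it operates as follows.
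>
> 1. *Forward pass.* A vector $\mathbf z\in\mathbf R^n$ is presented. The elements fire once each, in a fixed order. Each emits one real number, a fixed function of its own memory, $\mathbf z$, and the signals already emitted. The components of $W\mathbf z$ appear as $m$ designated signals.
> 2. *Backward pass.* A vector $\boldsymbol\delta\in\mathbf R^m$ is presented. The elements fire once more, in a second fixed order. Each emits one real number, a fixed function of its own memory, $\mathbf z$, $\boldsymbol\delta$, and the earlier signals of either pass. The components of $W^{\mathrm T}\boldsymbol\delta$ appear as $n$ designated signals.
> 3. *Update.* From the same data, each element rewrites its own memory, so that the state becomes $\mathbf s(W+\alpha\boldsymbol\delta\mathbf z^{\mathrm T})$.

A junction is *smooth* if, for at least one triple $(W_0,\mathbf z_0,\boldsymbol\delta_0)$, the loading map and the signal functions are twice continuously differentiable near the arguments that occur on that trial. This excludes devices such as interleaving the digits of several numbers in one cell. A junction is *separated* if its backward signals make no use of its forward signals.

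The elements that emit the components of $W\mathbf z$ and $W^{\mathrm T}\boldsymbol\delta$ will be called *row suns* and *column suns*. The architecture of [12] gives a junction with $M=mn$ and $P=mn+m+n$. Storing each weight in both its row sun and its column sun gives $M=2mn$ and $P=m+n$. Both junctions are smooth and separated.

A small example shows how planets can be shared. Let $m=n$, and for each pair $i<j$ let one planet hold both $w_{ij}$ and $w_{ji}$. On the forward pass it sends $w_{ij}z_j+w_{ji}z_i$ to row suns $i$ and $j$. Row sun $i$ then receives a total of

$$\sum_{j\ne i}w_{ij}z_j+\Big(\sum_{j\ne i}w_{ji}\Big)z_i .$$

All of the crosstalk is a multiple of $z_i$. The sun can therefore complete its output by storing the single number $w_{ii}-\sum_{j\neq i}w_{ji}$. The backward pass is symmetric. Thus $n$ extra cells remove half of the planets.

This idea extends to any design in which the crosstalk lands on a small set $\Delta$ of matrix positions. Each planet must then hold an induced matching of the bipartite graph formed by the positions outside $\Delta$. Such matchings were used to schedule shared channels by Birk, Linial, and Meshulam [7]. The graphs of Alon, Moitra, and Sudakov [5] would give $|\Delta|=o(n^2)$ with $n^{1+o(1)}$ planets.

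No design of that kind can save a fixed fraction of the duplicate memory with $O(n)$ planets. By the theorem of Ruzsa and Szemerédi [17], $O(n)$ induced matchings cover only $o(n^2)$ positions. We will get past this obstruction by confining the crosstalk to a subspace of small dimension, without restricting the positions it occupies.

## III The Cost of a Small Memory

We begin with the lower bounds. They allow nonlinear storage and nonlinear signals, and they do not use the update requirement.

**Theorem 1:** *Every smooth $m\times n$ junction has $M\ge mn$ and satisfies*

$$P\ \ge\ \frac{mn\mu}{3(M-mn)+9\mu},\qquad \mu=\min(m,n). \tag{1}$$

*If $M=mn$, no element has more than two cells, so $P\ge mn/2$. If $M=mn$ and the junction is also separated, no element has more than one cell, so $mn$ elements must hold memory.*

The last statement shows that Hecht-Nielsen's planet count is optimal among smooth separated junctions with no spare memory.

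**Proof of Theorem 1:** Let $\mathbf Y(\mathbf s,\mathbf z)$ and $\mathbf Y'(\mathbf s,\mathbf z,\boldsymbol\delta)$ be the forward and backward outputs for an arbitrary memory state $\mathbf s$ near $\mathbf s(W_0)$. All derivatives with respect to memory are taken at $\mathbf s(W_0)$. Let $L$ be the derivative of the loading map at $W_0$. For every matrix $U$, and all $(\mathbf z,\boldsymbol\delta)$ near $(\mathbf z_0,\boldsymbol\delta_0)$, correctness of the junction gives

$$\partial_{LU}\mathbf Y=U\mathbf z,\qquad \partial_{LU}\mathbf Y'=U^{\mathrm T}\boldsymbol\delta. \tag{2}$$

Let $\mathcal M_p\subset\mathbf R^M$ be the coordinate subspace belonging to element $p$. This memory affects the outputs only through the two signals of $p$. By the chain rule, for $v\in\mathcal M_p$,

$$\partial_v\mathbf Y=f_p(v)\,\mathbf a_p,\qquad \partial_v\mathbf Y'=f_p(v)\,\mathbf c_p+g_p(v)\,\mathbf b_p. \tag{3}$$

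Here $f_p$ and $g_p$ are the partial derivatives of the two signal functions of $p$ with respect to its memory. The vectors $\mathbf a_p,\mathbf b_p,\mathbf c_p$ are the sensitivities of the outputs to those signals. The quantities $f_p$ and $\mathbf a_p$ depend only on $\mathbf z$, and the others depend on $(\mathbf z,\boldsymbol\delta)$. In a separated junction $\mathbf c_p=0$.

Define linear maps $\mathcal F,\mathcal B:\mathbf R^M\to\mathbf R^m\otimes\mathbf R^n$ by

$$\mathcal F(v)_{ij}=\partial_{z_j}\partial_vY_i,\qquad \mathcal B(v)_{ij}=\partial_{\delta_i}\partial_vY'_j,$$

evaluated at $(\mathbf z_0,\boldsymbol\delta_0)$. By (2), both $\mathcal FL$ and $\mathcal BL$ are the identity. Hence $M\ge mn$, the map $\mathcal F$ is onto, and the image $\mathcal K$ of $\mathcal F-\mathcal B$ has dimension at most $M-mn$.

Let $\mathcal N_p\subset\mathcal M_p$ be the common kernel of $f_p$ and $g_p$ at $(\mathbf z_0,\boldsymbol\delta_0)$. Its codimension in $\mathcal M_p$ is at most two. Differentiating (3), with $\mathbf a_p$ and $\mathbf b_p$ now evaluated at that point, we get

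$$\mathcal F(\mathcal N_p)\subset\mathbf a_p\otimes\mathbf R^n,\qquad \mathcal B(\mathcal N_p)\subset\mathbf R^m\otimes\mathbf b_p. \tag{4}$$

We next build increasing subspaces $\mathcal U_j\subset\mathbf R^m$ and $\mathcal V_j\subset\mathbf R^n$ of dimension $j$, for $j=0,\dots,\mu$. Write $\pi_j$ for the quotient map onto $(\mathbf R^m/\mathcal U_j)\otimes(\mathbf R^n/\mathcal V_j)$. Since $\pi_j\mathcal F$ is onto, some element $p$ satisfies

$$\dim\pi_j\mathcal F(\mathcal N_p)\ge\frac{(m-j)(n-j)}{P}-2 .$$

If $v\in\mathcal N_p$ and $\pi_j(\mathcal F-\mathcal B)v=0$, then (4) forces $\pi_j\mathcal Fv$ to be a multiple of $\pi_j(\mathbf a_p\otimes\mathbf b_p)$. Therefore

$$\dim\pi_j(\mathcal F-\mathcal B)(\mathcal N_p)\ge\frac{(m-j)(n-j)}{P}-3. \tag{5}$$

Choose $\mathcal U_{j+1}$ to contain $\mathbf a_p$ and $\mathcal V_{j+1}$ to contain $\mathbf b_p$. The space in (5) lies in $\pi_j\mathcal K$, and by (4) it vanishes in the next quotient. So $\dim\pi_j\mathcal K-\dim\pi_{j+1}\mathcal K$ is at least the right side of (5). Summing over $j$,

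$$M-mn\ \ge\ \sum_{j=0}^{\mu-1}\Big(\frac{mn(1-j/\mu)^2}{P}-3\Big)\ \ge\ \frac{mn\mu}{3P}-3\mu ,$$

which is (1).

Now suppose $M=mn$. Then $L$ is invertible, and $\mathcal W=L^{-1}\mathcal M_p$ is a space of matrices of dimension $d_p$. By (2) and (3), $\dim\mathcal W\mathbf z\le1$ for every $\mathbf z$ near $\mathbf z_0$. Assume $d_p\ge2$, and choose such a $\mathbf z$ and a matrix $U_0\in\mathcal W$ with $\mathbf a=U_0\mathbf z\ne0$. The matrices $U\in\mathcal W$ with $U\mathbf z=0$ form a nonzero hyperplane of $\mathcal W$.

For $U$ in this hyperplane, any $\boldsymbol\zeta$, and small $t\ne0$, the vectors $\mathbf a+tU_0\boldsymbol\zeta$ and $U\boldsymbol\zeta$ both lie in $\mathcal W(\mathbf z+t\boldsymbol\zeta)$, so they are dependent. Letting $t\to0$ shows that the range of $U$ lies in $\mathbf R\mathbf a$. Fix one such $U\neq0$. On the nonempty open set of nearby $\mathbf z'$ with $U\mathbf z'\ne0$, we must also have $U_0\mathbf z'\in\mathbf R\mathbf a$. Hence $\mathcal W\subset\mathbf a\otimes\mathbf R^n$.

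Choose $\boldsymbol\delta$ near $\boldsymbol\delta_0$ with $\mathbf a\cdot\boldsymbol\delta\ne0$. Then $U\mapsto U^{\mathrm T}\boldsymbol\delta$ is injective on $\mathcal W$. By (2) and (3) this map has rank at most two, and at most one in the separated case. This gives the stated bounds on $d_p$. ∎

## IV Approximation of Translations in Rank

Our planets will hold pieces of the diagonals of the weight matrix. The contributions of each column then reach the suns displaced by a translation that depends on the column. This Section shows that all of these translations can be undone, up to an error of small rank, using a bounded number of fixed matrices and changes of sign.

Let $\Omega$ be the set of $k\times\ell$ matrices over the two-element field $\mathbf F_2$, and let $N=2^{k\ell}$. For binary matrices of equal shape, $\langle x,y\rangle$ denotes the entrywise inner product modulo 2. On the real space $\mathbf R^\Omega$, with standard basis $\mathbf e_x$, define translations and sign changes by

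$$X_y\mathbf e_x=\mathbf e_{x+y},\qquad Z_y\mathbf e_x=(-1)^{\langle x,y\rangle}\mathbf e_x .$$

For a set $T$ of rows, $y|T$ denotes $y$ with all other rows replaced by zero, and $T^c$ denotes the complementary set of rows.

The space $\mathbf R^\Omega$ is a tensor product of $k$ factors, one for each row. Operators acting on disjoint sets of rows commute. Let $H_i$ act on row $i$ by the Hadamard matrix with entries $2^{-\ell/2}(-1)^{u\cdot v}$, for $u,v\in\mathbf F_2^\ell$. This matrix is an orthogonal involution of trace zero. Writing $H_T=\prod_{i\in T}H_i$, a direct calculation gives

$$X_yH_T=H_T\,X_{y|T^c}\,Z_{y|T}. \tag{6}$$

We will use one outside result, Hoeffding's inequality [13]. It says that the fraction of binary strings of length $j$ whose number of ones differs from $j/2$ by at least $t$ is at most $2e^{-2t^2/j}$.

**Theorem 2:** *Let $\ell\ge r\ge4$ be integers, and set $k=2(r+1)^3$ and $\eta=18(r+1)^5e^{-r/8}$. There are real $N\times N$ matrices $A_\Lambda$, indexed by the $k\times k$ binary matrices $\Lambda$, such that for every $y\in\Omega$*

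$$\operatorname{rank}\Big(X_y-\sum_\Lambda A_\Lambda Z_{\Lambda y}\Big)\le\eta N. \tag{7}$$

*The sum of the operator norms of the $A_\Lambda$ is bounded in terms of $r$ alone.*

The number of terms in (7) does not depend on $\ell$. The proof uses two operators that agree with the identity on large subspaces. The first turns a translation into a sign change on all but a few rows. The second treats one leftover row with the help of some other rows.

**Lemma 1:** *For every positive integer $D$ there are real numbers $c_T$, depending only on $k$ and $D$, such that $J=\sum_{|T|\le D}c_TH_{T^c}$ satisfies $\operatorname{rank}(J-I)\le2e^{-D^2/(2k)}N$.*

**Proof of Lemma 1:** At most $D+1$ integers $w$ satisfy $|w-k/2|\le D/2$. Choose a polynomial $\phi$ of degree at most $D$ with $\phi(w)=(-1)^w$ at all of them, and put

$$J=H_1\cdots H_k\;\phi\Big(\sum_i\frac{I-H_i}{2}\Big).$$

Since the $H_i$ are commuting involutions, $J$ has the stated form. Their $2^k$ joint eigenspaces have equal dimension. On an eigenspace where exactly $w$ of them equal $-1$, the operator $J$ is multiplication by $(-1)^w\phi(w)$. This equals 1 unless $|w-k/2|>D/2$, and Hoeffding's inequality gives the bound. ∎

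**Lemma 2:** *Let $\ell\ge r\ge4$. Let $i$ be a row and $\beta$ a set of $r+1$ other rows. There is an operator $K_{i\beta}=\sum_a\kappa_aK_a$ with*

$$\operatorname{rank}(K_{i\beta}-I)\le4e^{-r/8}N,$$

*where the finite list of coefficients $\kappa_a$ depends only on $r$, and each $K_a$ is orthogonal and acts only on the rows $\{i\}\cup\beta$. Moreover, for each $a$ there is a binary matrix $\Lambda_a$ such that, for all $y$, the matrix $\Lambda_ay$ vanishes outside the rows $\beta$ and*

$$X_{y|\{i\}}K_a=K_aZ_{\Lambda_ay}. \tag{8}$$

**Proof of Lemma 2:** For $u\in\mathbf F_2^r$ let $q(u)=\sum_{j<j'}u_ju_{j'}$. Thus $q(u)=\binom{|u|}{2}\bmod2$, where $|u|$ is the number of ones in $u$. Consider the space of $\mathbf F_2$-valued functions with basis

$$1+q,\quad u_1,\ \dots,\ u_r,\quad q .$$

Since $q(u+a)-q(u)$ is affine in $u$, this space is invariant under the substitution $u\mapsto u+a$, for every $a\in\mathbf F_2^r$.

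Assign the first basis function to row $i$ and the others to the rows of $\beta$. Let $g_a$ be the $k\times k$ binary matrix that represents the substitution on these coordinates and is the identity on the rest. Then $g_ag_{a'}=g_{a+a'}$, and $g_a\ne I$ for $a\ne0$. The coefficient of $1+q$ in any function of the space is the value of that function at zero. Hence

$$(g_a)_{ii}=1+q(a). \tag{9}$$

Define permutation matrices by $\Pi_a\mathbf e_x=\mathbf e_{g_ax}$, and set $K_a=H_\beta\Pi_aH_\beta$. Suppose $q(a)=1$. By (9), the matrix $\Lambda_ay\equiv g_a(y|\{i\})$ vanishes outside $\beta$. Now $X_{y|\{i\}}$ commutes with $H_\beta$, and $X_{y|\{i\}}\Pi_a=\Pi_aX_{\Lambda_ay}$. By (6), $X_{\Lambda_ay}H_\beta=H_\beta Z_{\Lambda_ay}$. So (8) holds whenever $q(a)=1$.

It remains to approximate the identity using only these values of $a$. Define the real-valued function

$$h(a)=\frac{1+(-1)^{|a|}}{2}\prod_{1\le j\le r/4}\Big(1-\frac{|a|}{4j}\Big).$$

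We have $h(0)=1$. If $a\ne0$ and $h(a)\ne0$, then $|a|\equiv2\pmod4$, so $q(a)=1$. Put $K_{i\beta}=-\sum_{q(a)=1}h(a)K_a$. Then

$$I-K_{i\beta}=H_\beta\Big(\sum_{a\in\mathbf F_2^r}h(a)\Pi_a\Big)H_\beta. \tag{10}$$

The product in $h$ has degree at most $r/4$ in the signs $(-1)^{a_j}$. So $h$ is a linear combination of characters $\chi_b(a)=(-1)^{a\cdot b}$ with $|b|\le r/4$ or $|b|\ge3r/4$. By Hoeffding's inequality there are at most $2e^{-r/8}2^r$ of these.

For each $b$, the operator $2^{-r}\sum_a\chi_b(a)\Pi_a$ is a projection, so its rank equals its trace. For $a\ne0$ the fixed space of $g_a$ in $\mathbf F_2^k$ is a proper subspace, which gives $0\le\operatorname{tr}\Pi_a\le2^{-\ell}N$. The projection therefore has rank at most $(2^{-r}+2^{-\ell})N\le2^{1-r}N$. Multiplying by the number of characters bounds the rank of (10) by $4e^{-r/8}N$. ∎

**Proof of Theorem 2:** Let $D=(r+1)^2$, and partition the $k$ rows into $2D$ blocks of $r+1$ rows each. Fix an operator $K_{i\beta}$ for every block $\beta$ and every row $i\notin\beta$.

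If $|T|\le D$, at least $D$ blocks are disjoint from $T$. We can therefore assign to the rows $i\in T$ distinct blocks $\beta(T,i)\subset T^c$. Let $K_T=\prod_{i\in T}K_{i\beta(T,i)}$. The factors of this product act on disjoint sets of rows.

With $J$ as in Lemma 1, Equation (6) gives

$$X_yJ=\sum_{|T|\le D}c_T\,H_{T^c}\,X_{y|T}\,Z_{y|T^c}. \tag{11}$$

Insert $K_T$ into each term, and define

$$\Phi_y=\sum_{|T|\le D}c_T\,H_{T^c}\,X_{y|T}\,K_T\,Z_{y|T^c}. \tag{12}$$

First we check the form of $\Phi_y$. We have $X_{y|T}K_T=\prod_{i\in T}X_{y|\{i\}}K_{i\beta(T,i)}$. Expand each factor by (8). Since different factors act on disjoint rows, all of the resulting sign changes can be moved to the right and merged with $Z_{y|T^c}$. Every term becomes a constant times an orthogonal matrix times some $Z_{\Lambda y}$, where the constant, the orthogonal matrix, and $\Lambda$ are independent of $y$. Collecting terms gives $\Phi_y=\sum_\Lambda A_\Lambda Z_{\Lambda y}$. The constants and the number of terms depend only on $r$, which proves the norm bound.

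Next we bound the rank. Fix $y$, and consider the vectors $\boldsymbol\xi$ satisfying

$$J\boldsymbol\xi=\boldsymbol\xi,\qquad (K_{i\beta}-I)Z_{y|\beta}\,\boldsymbol\xi=0\quad\text{for every block }\beta\text{ and row }i\notin\beta. \tag{13}$$

These conditions do not involve $T$, so we need not pay separately for each of the many terms in (12). There are at most $2Dk=4(r+1)^5$ pairs $(i,\beta)$. By the two lemmas, (13) defines a subspace of codimension at most

$$\big(2e^{-(r+1)/4}+16(r+1)^5e^{-r/8}\big)N\le\eta N .$$

Let $\boldsymbol\xi$ satisfy (13), let $i\in T$, and put $\beta=\beta(T,i)$. Since $\beta\subset T^c$,

$$Z_{y|T^c}=Z_{y|(T^c\setminus\beta)}\,Z_{y|\beta}.$$

The first factor acts outside $\{i\}\cup\beta$, so it commutes with $K_{i\beta}$. Hence $K_{i\beta}$ fixes $Z_{y|T^c}\boldsymbol\xi$. This holds for every $i\in T$, so $K_T$ fixes that vector too. Comparing (11) and (12), we conclude that $\Phi_y\boldsymbol\xi=X_yJ\boldsymbol\xi=X_y\boldsymbol\xi$. ∎

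## V Backpropagation with Few Planets

We can now state and prove the main result.

**Theorem 3:** *For every $0<\epsilon\le1/2$ there is a constant $C(\epsilon)\le\exp\big(O(\log^6(1/\epsilon))\big)$ with the following property. For all $m$ and $n$ there is a smooth separated $m\times n$ junction with*

$$M\le(1+\epsilon)mn,\qquad P\le C(\epsilon)(m+n),$$

*and at most $C(\epsilon)mn$ connections. Its loading map is linear. Each signal, and each memory increment apart from the factor $\alpha$, is a polynomial of degree at most two in the inputs and memory of its element. All coefficients are bounded in terms of $\epsilon$ alone.*

**Proof of Theorem 3:** Choose the least $r\ge4$ for which $\eta\le\epsilon/8$ in Theorem 2. Then $r=O(\log(1/\epsilon))$ and $k^2=O(\log^6(1/\epsilon))$. We first treat an $N\times N$ matrix, with $N=2^{k\ell}$ and $\ell\ge r$, indexing its rows and columns by $\Omega$.

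Assign the position $(x,y)$ to the planet with label

$$c(x,y)=\big(x+y,\ (x+y)\,y^{\mathrm T}\big)\in\Omega\times\mathbf F_2^{k\times k}. \tag{14}$$

There are at most $2^{k^2}N$ planets. For the label $(t,\Gamma)$ define fixed vectors in $\mathbf R^\Omega$ by

$$\mathbf a_{(t,\Gamma)}=\sum_\Lambda(-1)^{\langle\Lambda,\Gamma\rangle}A_\Lambda\mathbf e_t,\qquad \mathbf b_{(t,\Gamma)}=\mathbf a_{(t,\,\Gamma+tt^{\mathrm T})}.$$

Their entries are bounded in terms of $r$.

Put $F_y=\Phi_yX_y$. Since $F_y-I=(\Phi_y-X_y)X_y$, we have $\operatorname{rank}(F_y-I)\le\eta N$. For $t=x+y$ we have $\langle t,\Lambda y\rangle=\langle\Lambda,ty^{\mathrm T}\rangle$ and $tx^{\mathrm T}=ty^{\mathrm T}+tt^{\mathrm T}$. It follows that

$$\mathbf a_{c(x,y)}=F_y\mathbf e_x,\qquad \mathbf b_{c(x,y)}=\mathbf a_{c(y,x)}=F_x\mathbf e_y. \tag{15}$$

Let $\mathcal S$ be the space of real $N\times N$ matrices $S$ satisfying

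$$F_yS\mathbf e_y=S\mathbf e_y\ \text{ for all }y,\qquad F_xS^{\mathrm T}\mathbf e_x=S^{\mathrm T}\mathbf e_x\ \text{ for all }x. \tag{16}$$

Its codimension $\rho$ is at most $2\eta N^2$. Regarding matrices as vectors of length $N^2$, write $\mathcal S=\ker R$, where $R$ has $\rho$ independent rows. Choose a set $\Delta$ of $\rho$ positions for which the corresponding square submatrix $R_\Delta$ has the largest absolute determinant.

For any $W$, let $E(W)$ be the matrix supported on $\Delta$ whose entries there are $R_\Delta^{-1}RW$. (If $\rho=0$, take $E(W)=0$.) Set $S(W)=W-E(W)$. Both maps are linear, and $S(W)\in\mathcal S$. By Cramer's rule and the choice of $\Delta$, the coefficients of $E$ are at most 1 in absolute value.

The planets store $S=S(W)$ once, and the suns store $E=E(W)$ twice. The transfer functions are given in Table 1.

| Element | Local memory | Forward output | Backward output |
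|---|---|---|---|
| Planet $c$ | $S_{xy}$ for $c(x,y)=c$ | $\sigma_c=\sum_{c(x,y)=c}S_{xy}z_y$ | $\tau_c=\sum_{c(x,y)=c}S_{xy}\delta_x$ |
| Row sun $x$ | $E_{xy}$ for $(x,y)\in\Delta$ | $\sum_c(\mathbf a_c)_x\sigma_c+\sum_yE_{xy}z_y$ | 0 |
| Column sun $y$ | $E_{xy}$ for $(x,y)\in\Delta$ | 0 | $\sum_c(\mathbf b_c)_y\tau_c+\sum_xE_{xy}\delta_x$ |

Table 1: Transfer functions of the junction. Planets fire before suns on both passes. After its backward output, each element adds to each of its cells the corresponding entry of $\alpha S(\boldsymbol\delta\mathbf z^{\mathrm T})$ (planets) or $\alpha E(\boldsymbol\delta\mathbf z^{\mathrm T})$ (suns).

By (15) and (16),

$$\sum_c\sigma_c\mathbf a_c=\sum_yz_yF_yS\mathbf e_y=S\mathbf z,\qquad \sum_c\tau_c\mathbf b_c=\sum_x\delta_xF_xS^{\mathrm T}\mathbf e_x=S^{\mathrm T}\boldsymbol\delta .$$

Since $S+E=W$, the suns emit exactly $W\mathbf z$ and $W^{\mathrm T}\boldsymbol\delta$. The update is correct by linearity, and it is local because the increments depend only on $\mathbf z$ and $\boldsymbol\delta$.

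The memory used is $N^2+2\rho\le(1+\epsilon/2)N^2$. Each planet has at most $2N$ incoming and $2N$ outgoing connections, and each of the $2N$ suns has at most $2N$ further inputs. So there are at most $4(2^{k^2}+1)N^2$ connections.

Now let $m$ and $n$ be arbitrary, and put $\mu=\min(m,n)$. If $\epsilon\mu/4<2^{kr}$, use one planet per weight. This gives $M=mn$, at most $4mn$ connections, and $P\le(1+2^{kr+2}/\epsilon)(m+n)$.

Otherwise take the largest $\ell\ge r$ with $N=2^{k\ell}\le\epsilon\mu/4$, so that $N>2^{-k}\epsilon\mu/4$. Apply the construction to each of $\lfloor m/N\rfloor\lfloor n/N\rfloor$ disjoint $N\times N$ tiles, letting each sun add the contributions of its tiles. At most $N(m+n)\le\epsilon mn/2$ weights remain uncovered. Store each of these in both of its suns, at a cost of at most four connections per weight. The total memory is at most $(1+\epsilon)mn$, and the number of planets is at most

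$$\frac{mn}{N^2}\,2^{k^2}N\le\frac{2^{k^2+k+2}}{\epsilon}\max(m,n).$$

In both cases $C(\epsilon)=2^{k^2+k+3}/\epsilon$ suffices. ∎

Theorems 1 and 3 together determine exactly when the spare memory can be made negligible.

**Corollary 1:** *Let $P_n$ be a sequence of positive integers. There exist, for all large $n$, smooth $n\times n$ junctions with at most $P_n$ elements and $(1+o(1))n^2$ cells if and only if $P_n/n\to\infty$.*

**Proof of Corollary 1:** If $M\le(1+\epsilon)n^2$, then (1) gives $P/n\ge1/(3\epsilon+9/n)$, which proves necessity. For sufficiency, apply Theorem 3 with $\epsilon_n\to0$ slowly enough that $2C(\epsilon_n)\le P_n/n$. ∎

The junctions also assemble into a complete network.

**Corollary 2:** *Let $0<\epsilon\le1/2$. A fully connected layered backpropagation network with $Q$ weights and $u$ units, trained by updating after every example, can be implemented exactly with $O(C(\epsilon)u)$ local processing elements and at most $(1+\epsilon)Q+O(u)$ memory cells. Each element emits one real number per pass.*

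**Proof of Corollary 2:** Place a junction from Theorem 3 between each pair of adjacent rows, treating the bias as an extra input. Give each unit one further element. On the forward pass this element stores the output of its row sun and applies the activation function. On the backward pass it multiplies the output of its column sun (or, in the last row, the output error) by the derivative of the activation.

Schedule the rows and latch the outputs as in [12]. When a junction performs its backward pass, the row above is emitting $\boldsymbol\delta$ and the row below is still emitting $\mathbf z$. Every element therefore uses only its own memory and its current inputs. The sum of $m+n$ over all junctions is at most $3u$, which gives the count. ∎

For batch learning, each cell can accumulate its increments in a companion cell, as the planets of [12] do. This doubles the memory of both architectures.

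## VI Conclusions

In smooth junctions with no spare memory, quadratically many planets are unavoidable. Any fixed fraction of spare memory reduces their number to a constant per unit, with no additional passes and no error in the gradient. In the construction of Theorem 3, all but a fraction $\epsilon$ of the weights have a cell of their own that holds the weight itself and follows the ordinary delta rule.

The result is asymptotic. The constant $C(\epsilon)$ is far too large for practical use, and the updates of the coded cells may require much more arithmetic than ordinary backpropagation. No biological plausibility is claimed. For large square junctions, the optimal number of elements per unit lies between a constant times $1/\epsilon$ and $\exp(O(\log^6(1/\epsilon)))$. We do not know whether it is polynomial in $1/\epsilon$.

Several of the tools have earlier sources. Bounding the number of smooth real messages by differentiation goes back to Abelson [1]. The successive quotients in Section III are a form of the substitution method of algebraic complexity [8]. The interpolation in Lemma 1 is a standard way to approximate parity (see [6]), and Alman and Williams [3] used such interpolation to prove that Walsh-Hadamard matrices are not rigid. Lemma 2 plays a polynomial modulo 2 against a real polynomial. This idea comes from Frankl and Wilson [10], and was applied to communication problems by Alon [4] and by Lubetzky and Stav [16]. The closest combinatorial precedent for the architecture is the work on induced matchings [5,7] discussed in Section II.

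## References

1. Abelson, H., "Lower bounds on information transfer in distributed computations", *J. ACM*, **27**, 384–392, 1980.

2. Akrout, M., Wilson, C., Humphreys, P. C., Lillicrap, T., and Tweed, D., "Deep learning without weight transport", *Advances in Neural Information Processing Systems*, **32**, 2019. arXiv:1904.05391.

3. Alman, J., and Williams, R., "Probabilistic rank and matrix rigidity", *Proc. 49th ACM Symposium on Theory of Computing*, 2017. arXiv:1611.05558.

4. Alon, N., "The Shannon capacity of a union", *Combinatorica*, **18**, 301–310, 1998.

5. Alon, N., Moitra, A., and Sudakov, B., "Nearly complete graphs decomposable into large induced matchings and their applications", *J. European Math. Soc.*, **15**, 1575–1596, 2013. arXiv:1111.0253.

6. Aspnes, J., Beigel, R., Furst, M., and Rudich, S., "The expressive power of voting polynomials", *Combinatorica*, **14**, 135–148, 1994.

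7. Birk, Y., Linial, N., and Meshulam, R., "On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels", *IEEE Trans. Information Theory*, **39**, 186–191, 1993.

8. Bürgisser, P., Clausen, M., and Shokrollahi, M. A., **Algebraic Complexity Theory**, Springer, Berlin, 1997.

9. Crick, F., "The recent excitement about neural networks", *Nature*, **337**, 129–132, 1989.

10. Frankl, P., and Wilson, R. M., "Intersection theorems with geometric consequences", *Combinatorica*, **1**, 357–368, 1981.

11. Grossberg, S., "Competitive learning: From interactive activation to adaptive resonance", *Cognitive Science*, **11**, 23–63, 1987.

12. Hecht-Nielsen, R., "Theory of the backpropagation neural network", *Proc. International Joint Conference on Neural Networks*, I, 593–611, 1989. Revised in Wechsler, H. [Ed.], **Neural Networks for Perception**, Vol. 2, Academic Press, 1992.

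13. Hoeffding, W., "Probability inequalities for sums of bounded random variables", *J. American Statistical Association*, **58**, 13–30, 1963.

14. Kolen, J. F., and Pollack, J. B., "Backpropagation without weight transport", *Proc. IEEE International Conference on Neural Networks*, 1375–1380, 1994.

15. Lillicrap, T. P., Cownden, D., Tweed, D. B., and Akerman, C. J., "Random synaptic feedback weights support error backpropagation for deep learning", *Nature Communications*, **7**, 13276, 2016.

16. Lubetzky, E., and Stav, U., "Nonlinear index coding outperforming the linear optimum", *IEEE Trans. Information Theory*, **55**, 3544–3551, 2009.

17. Ruzsa, I. Z., and Szemerédi, E., "Triple systems with no six points carrying three triangles", *Colloq. Math. Soc. János Bolyai*, **18**, 939–945, 1978.

18. Zipser, D., and Rumelhart, D. E., "The neurobiological significance of the new learning models", in Schwartz, E. L. [Ed.], **Computational Neuroscience**, MIT Press, 1990.
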